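# The Statistical Limits of Wasserstein Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression (MLR) describes labeled data drawn from several unobserved subpopulations. The WMLR framework of Diamandis et al. (2021) fits this model in an expected conditional 2-Wasserstein distance, and bounds the generalization error of a surrogate objective for two components. We determine how small any method can make the distance itself. For $k$ equally weighted components with norm-bounded features and regressors, the minimax error from $n$ samples is $\min\{(k/n)^{1/4},n^{-1/8}\}$ up to logarithmic factors. The upper bound requires no separation and does not depend on the dimension. The lower bound $n^{-1/8}$ already holds in dimension $O(\log^2 n)$. We also treat federated learning with $M$ agents, each holding $N$ samples from one component. With no limit on the number of components, the minimax error is $M^{-1/4}+M^{-1/8}N^{-3/8}$ up to logarithmic factors. Thus about $M^{1/3}$ samples per agent are necessary and sufficient to match a server that sees every agent's regressor.

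## 1. Introduction

Data collected from a heterogeneous population often follow several regression models at once. When the components are numerous or overlap, recovering each of them may be impossible. It is then natural to estimate the conditional distribution of the response instead.

Diamandis et al. (2021) measure the error of this estimate by the 2-Wasserstein distance between conditional distributions, averaged over the features. Their method, Wasserstein Mixed Linear Regression (WMLR), replaces this distance by a regularized minimax objective. Their approximation bound (their Theorem 1) is small when the components are separable. Their generalization bound (their Theorem 4) is $\tilde O(\sqrt{d/n})$ for two symmetric components in dimension $d$. These results leave open what accuracy is attainable in the Wasserstein distance, and how it depends on the number of components.

We answer both questions up to logarithmic factors. Our contributions are as follows:

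1. For every $k$, we prove that error $\varepsilon$ requires $\tilde\Omega(\min\{k\varepsilon^{-4},\varepsilon^{-8}\})$ samples. This limits every choice of discriminator and regularizer.
2. We construct a multiscale minimax estimator that attains this bound in every dimension and for every norm-bounded design.
3. We find the minimax rate when each federated agent belongs to one component. This structure can improve the error from $n^{-1/8}$ to $n^{-3/16}$, and no further.
4. If only the predictions are bounded, we show that the sample complexity for unrestricted $k$ is $\tilde\Theta(d\varepsilon^{-8})$.

The results are statistical: our estimator is not computationally efficient, and we do not restrict communication. The rates are worst case over the design and the noise level. The lower bounds use finitely supported designs and noise level $1/\log^2 n$.

### 1.1 Related Work

**Statistical Guarantees for MLR.** Kwon et al. (2021) obtain minimax parameter rates for two components with Gaussian features. Pal et al. (2022) give generalization bounds for the loss of the best component. For arbitrary bounded mixing distributions, Jiang and Guntuboyina (2021) prove a squared Hellinger rate of $(\log n)^{d+1}/n$ for fixed dimension and noise level. This bound is vacuous when $d$ is logarithmic in $n$.

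**Wasserstein Estimation of Random Coefficients.** The closest rate we know is due to Lim et al. (2025). They study the noiseless model in sliced $W_2$, which is our quadratic loss for features uniform on the sphere. They obtain $n^{-1/(d+5)}$ for $2\le d\le5$ and $n^{-1/(2d-1)}$ for $d\ge6$, and leave optimality open. Their estimator, unlike ours, does not use the feature distribution. For the uniform design, our bound improves their exponent for every $d\ge4$.

**Federated Mixed Regression.** Kong et al. (2020), Su et al. (2022) and Reisizadeh et al. (2023) use batches with a shared label to recover the parameters of a finite mixture. We allow arbitrarily many components and assume no separation.

**Techniques.** Two known effects underlie the exponent $1/8$. Gaps in the support slow down convergence in $W_2$ (Bobkov and Ledoux, 2019), and regression over a large convex hull has error about $n^{-1/4}$ (Tsybakov, 2003). We show that one MLR model can have both effects at once. Our estimator follows the minimum-distance method of Yatracos (1985). Its analysis uses Maurey's sampling argument (Pisier, 1981), the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991), and pairwise tests in the style of Birgé (1983). Reference vectors and a penalized discriminator also appear in WMLR, in different roles.

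### 1.2 Notation

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $L=\log n$. The symbols $c,C$ denote positive absolute constants that may change between lines. Throughout, $n$ exceeds an absolute constant. Tildes in $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

For conditional distributions $P=(P_x)$ and $P'=(P'_x)$, and $x\sim p_x$, define
$$W(P,P')=\mathbb E_x W_2(P_x,P'_x),\qquad \overline W(P,P')=\big(\mathbb E_x W_2^2(P_x,P'_x)\big)^{1/2}.$$
The first is the distance of Diamandis et al. The second corresponds to their dual objective. Since $W\le\overline W$, we prove lower bounds for $W$ and upper bounds for $\overline W$.

## 2. Problem Formulation

The design $p_x$ on $\mathbb B$ and the noise level $\sigma\in(0,1]$ are known. A distribution $\mu$ on $\mathbb B$ defines the model $P_\mu$ by
$$y=\beta^\top x+\epsilon,\qquad x\sim p_x,\quad \beta\sim\mu,\quad \epsilon\sim\mathcal N(0,\sigma^2),$$
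with $x,\beta,\epsilon$ independent. Let $\mathcal M_k$ consist of the uniform distributions on $k$ vectors of $\mathbb B$, with repetitions allowed. Let $\mathcal M_\infty$ consist of all distributions on $\mathbb B$.

In the **centralized setting**, we observe $n$ independent samples from $P_\mu$. This also covers the first federated scenario of Diamandis et al., where each sample has its own label.

In the **federated setting**, which is their second scenario, $M$ agents independently draw regressors $\beta_1,\dots,\beta_M$ from $\mu$. Each agent observes $N$ samples generated by its own regressor, and $n=MN$.

The two rates of interest are
$$r(n,k)=\min\{(k/n)^{1/4},\,n^{-1/8}\},\qquad r_{\rm fed}(M,N)=M^{-1/4}+M^{-1/8}N^{-3/8}.$$

## 3. Lower Bounds for Wasserstein MLR

In this section, an estimator may output any conditional distribution.

**Theorem 1.** Let $\sigma=L^{-2}$. For every $k\ge1$ there are a dimension $d$ and a design on $\mathbb B$ such that every centralized estimator satisfies
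$$\sup_{\mu\in\mathcal M_k}\mathbb E\,W(\widehat P,P_\mu)\ge cL^{-3}\,r(n,k).$$
For $k\ge\sqrt n$, one can take $d\le CL^2$.

*Proof.* See Appendix C.

**Remark 1.** Let $\widehat{\mathcal L}(\nu)$ be any objective computed from the data. Applying Theorem 1 to its approximate minimizers gives
$$\sup_{\mu\in\mathcal M_k}\mathbb E\sup_{\nu\in\mathcal M_k}\big|\widehat{\mathcal L}(\nu)-\overline W^2(P_\mu,P_\nu)\big|\ge cL^{-6}\min\{\sqrt{k/n},\,n^{-1/4}\}.$$
Hence the approximation and generalization errors of a surrogate cannot both be $\tilde O(\sqrt{d/n})$ uniformly in $k$.

The proof uses two constructions, which meet near $k=n^{1/3}$.

### 3.1 Few Components: A Sliding Chain

Equal weights prevent us from moving an arbitrarily small mass directly between two clusters. We instead connect the clusters by a chain of closely spaced components. Sliding the chain transports mass along its whole length, while the density changes appreciably only at its ends. There the clusters hide the change.

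Set $\sigma=L^{-2}$, $J=\lceil L^3\rceil$ and $\lambda=1/(4J)$. Let $f_t$ be the density of the equal-weight mixture of $k$ Gaussians of variance $\sigma^2$ with these means: $j\lambda+t$ for $0\le j<J$, the point $1/4$ repeated $\lfloor k/2\rfloor$ times, and $0$ for all remaining components.

**Proposition 1.** If $4J\le k\le n$ and $0\le\tau\le\lambda$, then
$$\int\big(\sqrt{f_\tau}-\sqrt{f_0}\big)^2\le\frac{C\tau^2}{(k\lambda)^2},\qquad W_2^2(f_\tau,f_0)\ge\frac{c\tau^2}{k\lambda}.$$

*Proof.* See Appendix A.

### 3.2 Many Components: A Boolean Cube

The second construction keeps all predictions on a coarse grid, so that any error in their masses must be transported across a gap. A parity of the grid position gives a Walsh–Hadamard coefficient of the unknown parameter.

Fix integers $m\ge0$ and $B\ge1$, and put
$$s=2^m,\qquad K=Bs,\qquad \eta=\frac1{3(m+1)}.$$
The parameter consists of $K$ bits $\theta_{b,a}$, where $b\in[B]$ and $a\in\{0,1\}^m$. We call $(P_\theta)$ a *cube family of weight $w$* if:

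- the design is uniform on distinct points $x_{b,z}$, where $b\in[B]$ and $z\in\{0,1\}^m$;
- at $x_{b,z}$, the distribution of $\beta^\top x$ is
$$w\sum_a\delta_{\eta(2a^\top z+\theta_{b,a})}$$
plus a measure on $\eta\{0,\dots,2m+1\}$ that does not depend on $\theta$.

**Proposition 2.** There is an absolute constant $c_0>0$ with the following property. Consider a cube family with $\sigma\le L^{-2}$, $m\le2L$, $K\ge L$ and $w\ge n^{-2}$. Let $\theta$ be uniform, and suppose the data $\mathcal S$ have mutual information $I(\theta;\mathcal S)\le c_0K$. Then every estimator satisfies
$$\mathbb E\,W(\widehat P,P_\theta)\ge cL^{-1}(w\sqrt s)^{1/2}.$$

*Proof.* See Appendix B.

### 3.3 Federated Learning

With $B$ slightly larger than $N$, each agent sees few features in the block that contains its regressor. This gives the second term in the following bound.

**Theorem 2.** Let $\sigma\le L^{-2}$. For all $M,N$ there are a dimension and a design on $\mathbb B$ such that every federated estimator satisfies
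$$\sup_k\sup_{\mu\in\mathcal M_k}\mathbb E\,W(\widehat P,P_\mu)\ge cL^{-2}\,r_{\rm fed}(M,N).$$
If the estimator also observes $\beta_1,\dots,\beta_M$, the worst-case error is still at least $cM^{-1/4}$.

*Proof.* See Appendix D.

## 4. Matching Guarantees for a Multiscale Minimax Estimator

### 4.1 The Estimator

Call $P$ *admissible* if each $P_x$ is a distribution on $[-1,1]$ convolved with $\mathcal N(0,\sigma^2)$. Write $F_P$ and $Q_P$ for its conditional distribution and quantile functions. Transport beyond distance $h$ is measured by
$$D_h(P,P')=\mathbb E_x\int_0^1(Q_P-Q_{P'}-h)_+\,du=\mathbb E_x\int_{\mathbb R}\big(F_{P'}(x,t-h)-F_P(x,t)\big)_+\,dt.$$
Let $D_h^*(P,P')=\max\{D_h(P,P'),D_h(P',P)\}$.

Fix a model class $\mathcal M$ and a target squared error $\rho\in[1/n,1]$. Let $\mathcal H$ be the set of powers of two in $[\sqrt\rho/2,1]$. For each $h\in\mathcal H$, choose a *cover* $\mathcal C_h$. This is a finite set of admissible distributions such that every $\nu\in\mathcal M$ has some $G\in\mathcal C_h$ with $D_h^*(P_\nu,G)\le\rho/h$.

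Each pair $G,G'\in\mathcal C_h$ defines a discriminator:
$$\psi(x,y)=\int_0^y\mathbf 1\{F_{G'}(x,t-2h)>F_G(x,t+2h)\}\,dt,\qquad \Psi(x,y)=\mathbb E\,\psi(x,y+h\xi/L),\tag{1}$$
where $\xi$ is standard logistic. Let $\mathcal F_h$ be the set of these functions $\Psi$. Their derivatives satisfy $0\le\Psi_y\le1$.

To treat both settings together, suppose the samples are independent with $(x_i,y_i)\sim P_{\mu_i}$, and let $\mu=\frac1n\sum_i\mu_i$. Suppose also that fixed reference vectors $\gamma_i\in\mathbb B$ satisfy, for some $\alpha\ge1/n$,
$$\frac1n\sum_i\mathbb E_{\beta\sim\mu_i,\,x}\,\ell\big((\beta-\gamma_i)^\top x\big)^2\le\alpha,\qquad \ell(t):=\min\{|t|,t^2/\sigma\}.\tag{2}$$
The choice $\gamma_i=0$, $\alpha=1$ is always valid.

Write $\overline\Psi(x,t)=\mathbb E\,\Psi(x,t+\epsilon)$. An unbiased estimate of $\mathbb E_{P_\mu}\Psi$ is
$$\widehat{\mathbb E}\Psi=\frac1n\sum_i\Big[\Psi(x_i,y_i)-\overline\Psi(x_i,\gamma_i^\top x_i)+\mathbb E_x\overline\Psi(x,\gamma_i^\top x)\Big].$$
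Our estimator $\hat\mu\in\mathcal M$ minimizes, to within $\rho$, the objective
$$\widehat{\mathcal L}(\nu)=\max_{h\in\mathcal H}\ \max_{\Psi\in\mathcal F_h}\ h\Big\{\big|\widehat{\mathbb E}\Psi-\mathbb E_{P_\nu}\Psi\big|-\frac hL\,\mathbb E_{P_\nu}\Psi_y\Big\}.$$

**Proposition 3.** Suppose $\mu\in\mathcal M$, condition (2) holds, and every $h\in\mathcal H$ satisfies
$$L+\log|\mathcal C_h|\le\min\Big\{\frac{n\rho^2}{\alpha h^2},\ \frac{n\rho}{L}\Big\}.\tag{3}$$
Then $\mathbb E\,\overline W^2(P_{\hat\mu},P_\mu)\le CL\rho$.

*Proof.* See Appendix E.

Let $\mathcal M(\gamma,\alpha)$ be the set of all averages $\frac1n\sum_i\mu_i$ whose terms satisfy (2).

**Proposition 4.** For a sufficiently large $C$, covers satisfying (3) exist in each of the following cases, provided $\rho\le1$:

(a) $\mathcal M=\mathcal M_k$, $\alpha=1$ and $\rho=CL\sqrt{k/n}$;

(b) $\mathcal M\subseteq\mathcal M(\gamma,\alpha)$ and $\rho=CL(\alpha^{1/2}n^{-1/4}+\alpha^{1/6}n^{-1/3})$.

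*Proof.* See Appendix F.

When $\rho>1$, the conclusion of Proposition 3 holds for any $\hat\mu$, because $\overline W\le2$.

### 4.2 Centralized Setting

**Theorem 3.** For every dimension, design on $\mathbb B$, $\sigma\in(0,1]$ and $k\le\infty$, some estimator $\hat\mu\in\mathcal M_k$ satisfies
$$\sup_{\mu\in\mathcal M_k}\mathbb E\,\overline W^2(P_{\hat\mu},P_\mu)\le CL^2\,r(n,k)^2.$$

*Proof.* Take $\gamma_i=0$ and $\alpha=1$. Apply Proposition 3 with the smaller value of $\rho$ from Proposition 4. ∎

**Remark 2.** The bound also holds for $\sigma=0$. Adding artificial noise of standard deviation $1/n$ changes $\overline W$ by at most $2/n$.

### 4.3 Federated Setting

Each agent uses half of its samples to compute a reference vector. The next result gives the accuracy needed in (2), uniformly over the dimension and the noise level.

**Proposition 5.** Given $1\le N'\le n$ samples from a single regressor $\beta\in\mathbb B$, one can construct $\gamma\in\mathbb B$ such that, with probability at least $1-n^{-2}$,
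$$\mathbb E_x\,\ell\big((\beta-\gamma)^\top x\big)^2\le CL^2/N'.$$

*Proof.* See Appendix G.

**Theorem 4.** For every dimension, design on $\mathbb B$ and $\sigma\in(0,1]$, some federated estimator satisfies
$$\sup_{\mu\in\mathcal M_\infty}\mathbb E\,\overline W^2(P_{\hat\mu},P_\mu)\le CL^3\,r_{\rm fed}(M,N)^2.$$

*Proof.* See Appendix H.

The two terms of $r_{\rm fed}$ agree at $N=M^{1/3}$. For a fixed total $n$, the best allocation is therefore $N\approx n^{1/4}$, with error $\tilde\Theta(n^{-3/16})$.

### 4.4 Generalization to Bounded Predictions

The approximation bound of Diamandis et al. depends on a bound for $|\beta^\top x|$. If this is the only constraint, linear growth of the sample complexity in $d$ is both necessary and sufficient.

**Theorem 5.** Allow any design on $\mathbb R^d$ and any distribution $\mu$ on
$$\{\beta:\ |\beta^\top x|\le1\text{ for all }x\in\operatorname{supp}p_x\}.$$
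For $4L\le d\le n$, the centralized minimax error, in the worst case over the design and $\sigma\le1$, is $\tilde\Theta((d/n)^{1/8})$ in both $W$ and $\overline W$.

*Proof.* See Appendix I.

# Appendix

We use the following standard inequalities (Boucheron et al., 2013; Tsybakov, 2009).

- **Bernstein.** Let $Z_1,\dots,Z_n$ be independent, with $|Z_i|\le R$ and average second moment at most $v$. With probability at least $1-2e^{-t}$, their average is within $C(\sqrt{vt/n}+Rt/n)$ of its mean.
- **Talagrand.** A convex $\Lambda$-Lipschitz function $f$ of independent $[0,1]$-valued variables satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2/\Lambda^2}$.
- **Gaussian Poincaré.** $\operatorname{Var}f(\epsilon)\le\sigma^2\,\mathbb Ef'(\epsilon)^2$.
- **Khintchine.** A sum of $s$ independent uniform signs has mean absolute value at least $\sqrt{s/3}$.
- **Fano.** If an event has probability at most $q$ under the product of the marginals of $(\theta,\hat\theta)$, then its actual probability is at most $(I(\theta;\hat\theta)+\log2)/\log(1/q)$.
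- **Assouad.** Suppose the design is uniform on finitely many points, and at each point a separate uniform bit selects the response distribution $f$ or $f'$. If flipping any bit changes the law of the data by at most $1/2$ in total variation, then every estimator has expected $W$-error at least $W_2(f,f')/4$.

## A. Proof of Proposition 1

Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density, and define
$$c_t(y)=\frac1k\sum_{j=0}^{J-1}\varphi(y-j\lambda-t),\qquad \Theta(y)=\sum_{j\in\mathbb Z}\varphi(y-j\lambda).$$
Poisson summation gives
$$\Theta(y)=\lambda^{-1}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2\sigma^2/\lambda^2}e^{2\pi ily/\lambda}.$$
Since $\sigma/\lambda\ge4L$, both $|\Theta-1/\lambda|$ and $|\Theta'|$ are at most $e^{-L^2}$.

**Hellinger distance.** Fix $t\in[0,\lambda]$, and let $D=\operatorname{dist}(y,\{0,1/4\})$. Each endpoint has weight at least $1/4$, so $f_t(y)\ge\varphi(D)/4$.

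We have $|\varphi'(u)|\le C\sigma^{-2}e^{-3u^2/(8\sigma^2)}$. Hence the sum of $|\varphi'(y-p)|$ over points $p\in\lambda\mathbb Z+t$ with $|y-p|\ge D$ is at most
$$C(\sigma\lambda)^{-1}e^{-3D^2/(8\sigma^2)}.$$

If $y\notin[0,1/4]$, all chain points are at distance at least $D$ from $y$. If $y\in[0,1/4]$, the same is true of all lattice points outside the chain, and we subtract their contribution from $\Theta'(y-t)$. Since $\partial_tf_t=-c_t'$, we obtain
$$k|\partial_tf_t(y)|\le\frac{C}{\sigma\lambda}e^{-3D^2/(8\sigma^2)}+e^{-L^2}\mathbf 1\{0\le y\le1/4\}.$$
On $[0,1/4]$ we also have $f_t\ge\varphi(\lambda)/k\ge1/k$. Therefore
$$\int\frac{(\partial_tf_t)^2}{f_t}\le\frac{C}{k^2\lambda^2\sigma}\int e^{-D^2/(4\sigma^2)}dy+\frac{Ce^{-2L^2}}k\le\frac C{(k\lambda)^2}.$$
Integrating $\|\partial_t\sqrt{f_t}\|_2$ over $[0,\tau]$ proves the first claim.

**Wasserstein distance.** On $[1/16,3/16]$, the endpoints and the lattice points outside the chain contribute density $o(1/n)$. On this interval, therefore, $c_t\ge1/(2k\lambda)$ and $c_t/f_t\ge1/2$.

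The distribution function of $f_t$ has $t$-derivative $-c_t$. Thus each quantile moves with velocity $c_t/f_t\in[0,1]$. Quantiles starting in $[1/16,1/8]$ remain in $[1/16,3/16]$ and move by at least $\tau/2$. Their total mass is at least $1/(32k\lambda)$. The quantile formula for $W_2$ proves the second claim. ∎

## B. Proof of Proposition 2

Define the linear map
$$(Hv)_{b,z}=\sum_a(-1)^{a^\top z}v_{b,a}.$$
Orthogonality of characters gives $\|Hv\|_2^2=s\|v\|_2^2$. On the grid, let $\chi(2j\eta)=0$ and $\chi((2j+1)\eta)=(-1)^j$. At $x_{b,z}$, the mean of $\chi(\beta^\top x)$ is $w(H\theta)_{b,z}$ plus a term independent of $\theta$.

Fix $\theta,\theta'$ and put $u=H(\theta-\theta')$. Couple the two responses at $x_{b,z}$ optimally, and extend the coupling to their noiseless values. These grid values agree whenever the responses differ by less than $\eta/2$ and both noises are smaller than $\eta/4$ in absolute value. Hence
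$$\mathbb P(\text{the grid values differ})\le4W_2^2/\eta^2+4e^{-\eta^2/(32\sigma^2)}.\tag{4}$$
The left side is at least $w|u_{b,z}|/2$. Since $\eta\ge1/(9L)$, the last term is at most $w/4$. As $u_{b,z}$ is an integer, it follows that $W_2^2\ge\eta^2w|u_{b,z}|/16$. Writing $\langle\cdot\rangle$ for the average over $(b,z)$, we have
$$W(P_\theta,P_{\theta'})\ge\tfrac14\eta\sqrt w\,\langle|u|^{1/2}\rangle.\tag{5}$$

For fixed $\theta'$, the function $\theta\mapsto\langle|u|\rangle$ is convex and $\sqrt{s/K}$-Lipschitz. Each $u_{b,z}$ is a constant plus half a sum of $s$ independent signs. Symmetry and Khintchine's inequality give $\mathbb E\langle|u|\rangle\ge\sqrt s/4$. Since $K\ge L$, Talagrand's inequality gives
$$\mathbb P\big(\langle|u|\rangle<\sqrt s/8\big)\le e^{-c_1K}$$
for an absolute constant $c_1>0$.

Let $\hat\theta$ minimize $W(\widehat P,P_{\hat\theta})$, so that $W(P_{\hat\theta},P_\theta)\le2W(\widehat P,P_\theta)$. Take $c_0=c_1/4$. By Fano's inequality, $u=H(\theta-\hat\theta)$ satisfies $\langle|u|\rangle\ge\sqrt s/8$ with probability at least $1/2$. It always satisfies $\langle u^2\rangle\le s$. On this event, Hölder's inequality yields
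$$\langle|u|^{1/2}\rangle\ge\frac{\langle|u|\rangle^{3/2}}{\langle u^2\rangle^{1/2}}\ge cs^{1/4}.$$
Substituting into (5) completes the proof. ∎

## C. Proof of Theorem 1

**Case 1: $k<4J$.** Let $\tau=c(\sigma^2/n)^{1/4}$ and $d=\lfloor\tau^{-2}\rfloor$. Take $x$ uniform on the standard basis, and let every component equal $\tau\theta$ for $\theta\in\{0,1\}^d$.

Flipping one bit gives Kullback–Leibler divergence $n\tau^2/(2d\sigma^2)\le1/2$ when $c$ is small. By the inequalities of Pinsker and Assouad, the error is at least
$$\tau/4\ge cL^{-7/4}(k/n)^{1/4}.$$

**Case 2: $4J\le k\le n^{1/3}L$.** Set
$$\tau=\min\Big\{\lambda,\ c\big((k\lambda)^3/n\big)^{1/4}\Big\},\qquad B=\lfloor k\lambda\rfloor,\qquad T=\lfloor1/(4\tau^2)\rfloor.$$
Choose orthonormal vectors $e_0,e_b,e_{b,i}$ for $b\in[B]$ and $i\in[T]$. The design is uniform on
$$x_{b,i}=(e_0+e_b+e_{b,i})/\sqrt3.$$
For bits $\theta_{b,i}$, use the $BJ\le k/4$ components
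$$\beta_{b,j}=\sqrt3\Big(j\lambda e_b+\tau\sum_i\theta_{b,i}e_{b,i}\Big),\qquad 0\le j<J.$$
Their squared norms are at most $15/16$. Add $\lfloor k/2\rfloor$ copies of $\sqrt3e_0/4$, and set the remaining components to zero.

The response density at $x_{b,i}$ is exactly $f_{\tau\theta_{b,i}}$. By Proposition 1, flipping one bit changes the law of the data by squared Hellinger distance at most
$$\frac n{BT}\cdot\frac{C\tau^2}{(k\lambda)^2}\le\frac{Cn\tau^4}{(k\lambda)^3}\le\frac14.$$
Assouad's inequality bounds the error below by
$$\frac{c\tau}{\sqrt{k\lambda}}\ge c\min\big\{\sqrt{\lambda/k},\,(k\lambda/n)^{1/4}\big\}\ge cL^{-9/4}(k/n)^{1/4},$$
where the last step uses $k^3\le nL^3$.

**Case 3: $k>n^{1/3}L$.** Work in $\mathbb Re_0\oplus(\mathbb R^{m+1})^B$, and let $[v]_b$ denote the vector $v$ placed in block $b$. Define
$$x_{b,z}=\frac{e_0}{\sqrt2}+\frac{[(z,1)]_b}{\sqrt{2(m+1)}},\qquad \beta_{b,a}=\eta\sqrt{2(m+1)}\,[(2a,\theta_{b,a})]_b.\tag{6}$$
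Also let $v_j=\sqrt2\eta je_0$ for $0\le j\le2m+1$. All these vectors lie in $\mathbb B$, and
$$\beta_{b',a}^\top x_{b,z}=\eta(2a^\top z+\theta_{b,a})\mathbf 1\{b=b'\},\qquad v_j^\top x_{b,z}=\eta j.$$

Put $k'=\min\{k,\lfloor\sqrt n\rfloor\}$. Let $s$ be the largest power of two not exceeding $c_2k'^3/(nL)$, where $c_2=c_0/48$. Then $1\le s\le k'/4$. Take $B=\lfloor k'/(2s)\rfloor$, so that $k'/4\le K\le k'/2$.

Use $\lfloor k/k'\rfloor$ copies of each $\beta_{b,a}$. Distribute the remaining components, of which there are at least $k/2$, as evenly as possible among the $v_j$. This is a cube family in $\mathcal M_k$ with $1/(2k')\le w\le1/k'$. Every grid point has mass at least $1/(24L)$.

To bound the information, reveal the noiseless responses and compare their distribution with its average over $\theta$. At $x_{b,z}$, the masses at $2j\eta$ and $(2j+1)\eta$ each have variance
$$\tfrac14w^2\,|\{a:a^\top z=j\}|.$$
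The expected chi-squared divergence per sample is therefore at most $12Lw^2s$. It follows that
$$I(\theta;\mathcal S)\le12nLw^2s\le12c_2k'\le c_0K.$$
Proposition 2 gives error at least $cL^{-5/4}(k'/n)^{1/4}$. If $k\ge\sqrt n$, then $B\le CL$, and so $d=1+B(m+1)\le CL^2$. ∎

## D. Proof of Theorem 2

**The first term.** Take $d=1$, $x=1$ and $\beta\in\{0,1\}$. Let $\mathbb P(\beta=1)$ be either $1/2$ or $1/2+\zeta$, where $\zeta=1/(4\lceil\sqrt M\rceil)$. The weights are rational, so both models are finite equal-weight mixtures.

Even if all regressors are revealed, the divergence between the two experiments is at most $4M\zeta^2\le1/4$. Inequality (4), with grid spacing one, gives $W_2^2\ge\zeta/8$. Assouad's inequality with one bit gives error at least $cM^{-1/4}$.

**The second term.** Let $B=\lceil2NL\rceil$. If $M<B$, then $M^{-1/8}N^{-3/8}\le CL^{3/8}M^{-1/4}$, and the first construction suffices.

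Otherwise, let $s$ be the smallest power of two with $s^2\ge C_1M/B$, where $C_1=\max\{1,e/c_0\}$. Then $m\le2L$ and $L\le K\le n^2$. Use the design in (6), and let $\mu$ be uniform on the $\beta_{b,a}$. This is a cube family of weight $1/K$.

Consider an agent with regressor $\beta_{b,a}$. The number $r$ of its features that lie in block $b$ is binomial with parameters $N$ and $1/B$. Reveal its features, the block $b$, the values $a^\top z$ for those $r$ features, and the bit $\theta_{b,a}$. The agent's data can be simulated from this information.

Everything revealed except the bit has a law independent of $\theta$. Given the features and $b$, the values $a^\top z$ partition the cube into at most $(m+1)^r$ cells. A cell $A$ occurs with probability $|A|/s$. Given that cell, the bit is Bernoulli with mean
$$\bar\theta_A=|A|^{-1}\sum_{a\in A}\theta_{b,a}.$$
Its divergence from a fair bit is at most $4(\bar\theta_A-1/2)^2$, whose mean over $\theta$ is $1/|A|$. Summing over cells and agents gives
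$$I(\theta;\mathcal S)\le\frac Ms\,\mathbb E(m+1)^r=\frac Ms\Big(1+\frac mB\Big)^N\le\frac{eM}s\le c_0K.$$
Finally,
$$w\sqrt s=\frac1{B\sqrt s}\ge cB^{-3/4}M^{-1/4}.$$
Proposition 2 gives error at least $cL^{-11/8}M^{-1/8}N^{-3/8}$. Choose the construction with the larger bound. ∎

## E. Proof of Proposition 3

**Properties of $D_h$.** The quantile formula gives
$$D_{h+h'}(P,P'')\le D_h(P,P')+D_{h'}(P',P'').\tag{7}$$
If $\psi$ is nondecreasing and 1-Lipschitz in $y$, the quantile coupling also gives, for every real $t$,
$$\mathbb E_P\psi(x,y+t)-\mathbb E_{P'}\psi(x,y+t+h)\le D_h(P,P').\tag{8}$$
For the function $\psi$ in (1), integration by parts gives
$$\mathbb E_G\psi(x,y-2h)-\mathbb E_{G'}\psi(x,y+2h)=D_{4h}(G,G').\tag{9}$$

**Step 1: the true model has a small objective.** Fix $\Psi\in\mathcal F_h$, and let
$$Z_i=\Psi(x_i,y_i)-\overline\Psi(x_i,\gamma_i^\top x_i).$$
Since $0\le\overline\Psi_y\le1$ and $|\overline\Psi_{yy}|\le1/\sigma$, we have
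$$\big|\overline\Psi(x,t+\Delta)-\overline\Psi(x,t)-\Delta\overline\Psi_y(x,t)\big|\le\ell(\Delta).$$
Condition on the feature $x$ and regressor $\beta$ of sample $i$, and put $\Delta=(\gamma_i-\beta)^\top x\in[-2,2]$. The conditional variance of $Z_i$ is at most $\overline\Psi_y(x,\beta^\top x)$, by the Poincaré inequality. Its squared conditional mean is at most $8\overline\Psi_y(x,\beta^\top x)+2\ell(\Delta)^2$. Thus (2) gives
$$\frac1n\sum_i\mathbb EZ_i^2\le9\,\mathbb E_{P_\mu}\Psi_y+2\alpha.$$

We also have $|Z_i|\le3+|\epsilon_i|$. Clip $Z_i$ at $\pm(3+2\sqrt L)$, which changes its mean by at most $1/n$. With probability at least $1-2/n$, no sample is clipped for any $\Psi$.

Let $\Lambda_h=L+\log|\mathcal C_h|$. Apply Bernstein's inequality with $t=2\Lambda_h$, and take a union bound. With probability at least $1-C/n$, all $h$ and $\Psi$ satisfy
$$\begin{aligned}
\big|\widehat{\mathbb E}\Psi-\mathbb E_{P_\mu}\Psi\big|
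&\le C\sqrt{(\mathbb E_{P_\mu}\Psi_y+\alpha)\Lambda_h/n}+C\sqrt L\,\Lambda_h/n\\
&\le\frac hL\,\mathbb E_{P_\mu}\Psi_y+C\sqrt{\alpha\Lambda_h/n}+\frac{CL\Lambda_h}{hn}.
\end{aligned}$$
By (3), the last two terms are at most $C\rho/h$. On this event, $\widehat{\mathcal L}(\mu)$ and $\widehat{\mathcal L}(\hat\mu)$ are both at most $C\rho$.

**Step 2: a shift absorbs the penalty.** Let $\kappa=h/L$. The logistic distribution function $S$ satisfies $S-S'=S^2$ and $S+S'=1-(1-S)^2$. Integration by parts therefore gives
$$(\Psi\pm\kappa\Psi_y)(x,y)=\mathbb E\,\psi(x,y\pm\kappa\xi^*),$$
where $\xi^*$ is the maximum of two independent logistic variables. Since $\mathbb E(\xi^*-L)_+\le2/n$,
$$\Psi-\kappa\Psi_y\ge\psi(x,y-h)-\frac2n,\qquad \Psi+\kappa\Psi_y\le\psi(x,y+h)+\frac2n.\tag{10}$$

**Step 3: models with small objectives are close.** Suppose $\nu,\nu'\in\mathcal M$ have objective at most $C\rho$. Choose their representatives $G,G'\in\mathcal C_h$ and the corresponding discriminator. Comparing both models with $\widehat{\mathbb E}\Psi$ gives
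$$\mathbb E_{P_\nu}(\Psi-\kappa\Psi_y)\le\mathbb E_{P_{\nu'}}(\Psi+\kappa\Psi_y)+C\rho/h.$$
By (10),
$$\mathbb E_{P_\nu}\psi(x,y-h)\le\mathbb E_{P_{\nu'}}\psi(x,y+h)+C\rho/h.$$
Applying (8) to each side, and then (9), gives $D_{4h}(G,G')\le C\rho/h$. By (7) and symmetry,
$$D^*_{6h}(P_\nu,P_{\nu'})\le C\rho/h\qquad(h\in\mathcal H).$$

Let $h_0=\min\mathcal H\le\sqrt\rho$. Admissibility implies that $z=|Q_{P_\nu}-Q_{P_{\nu'}}|$ is at most two, and
$$z^2\le72h_0^2+4\int_{6h_0}^\infty(z-t)_+\,dt.$$
Take expectations and split the integral into the intervals $[6h,12h]$, $h\in\mathcal H$. Each contributes at most $C\rho$, so $\overline W^2(P_\nu,P_{\nu'})\le CL\rho$. The failure event in Step 1 adds at most $C/n\le C\rho$ to the risk. ∎

## F. Proof of Proposition 4

Put $\delta=n^{-4}$.

**Lemma 1.** For $0<h\le1$, there are a finite set $\mathcal G_h\subset\mathbb B$ and a map $g_h:\mathbb B\to\mathcal G_h$ such that
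$$\log|\mathcal G_h|\le CL/h^2,\qquad \mathbb P_x\big(|(\beta-g_h(\beta))^\top x|>h\big)\le\delta\quad\text{for all }\beta\in\mathbb B.$$

*Proof.* Consider any set of points $b_j\in\mathbb B$ with $\mathbb P_x(|(b_i-b_j)^\top x|>h)>\delta$ for $i\ne j$. Let
$$A=\{v:\mathbb P_x(|v^\top x|>h/2)\le\delta/2\}.$$
The set $A$ is symmetric, and its translates $b_j+A$ are disjoint.

Let $\Gamma=\mathcal N(0,a^2I)$, where $a^2=h^2/(8\log(8/\delta))$. The Gaussian tail bound and Markov's inequality give $\Gamma(A)\ge1/2$. By symmetry,
$$\Gamma(b_j+A)=e^{-\|b_j\|^2/(2a^2)}\int_A\cosh(b_j^\top v/a^2)\,d\Gamma(v)\ge\tfrac12e^{-1/(2a^2)}.$$
There are thus at most $2e^{1/(2a^2)}$ points. A maximal such set has the required property. ∎

We also use that $D_h(P,P')\le\mathbb E(y-y'-h)_+$ for any coupling with a common $x$. This follows from the distribution-function formula for $D_h$.

**Part (a).** Replace each component by its image under $g_h$. This costs at most $2\delta$ in $D_h^*$ and gives $\log|\mathcal C_h|\le CkL/h^2$. Since $h^2\ge\rho/4$, condition (3) holds when $n\rho^2\ge CkL^2$.

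**Part (b): rounding.** Let $\nu=\frac1n\sum_i\nu_i$, where the $\nu_i$ satisfy (2). Draw $i$ uniformly and then $\beta\sim\nu_i$. Let $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-h/2)_+$, and define
$$R(x)=\operatorname{soft}\big((g_{h/4}(\beta)-\gamma_i)^\top x\big),\qquad T(x)=\gamma_i^\top x+R(x)\in[-1,1].$$
Write $\Delta=(\beta-\gamma_i)^\top x$. Outside an event of probability $\delta$,
$$|T(x)-\beta^\top x|\le h,\qquad |R(x)|\le|\Delta|\,\mathbf 1\{|\Delta|>h/4\}.$$
Thus the admissible distribution $\widetilde P_\nu$ of $T(x)+\epsilon$ satisfies $D_h^*(P_\nu,\widetilde P_\nu)\le2\delta$. Cauchy–Schwarz and the bound $\ell(h/4)\ge h^2/16$ also give
$$\mathbb E\,\ell(R(x))\le CV,\qquad V:=\min\{\sqrt\alpha,\ \alpha/h^2\}.$$

**Sampling.** Let $\Phi$ be the standard normal distribution function, and consider the random function
$$U(x,t)=\Phi\Big(\frac{t-T(x)}\sigma\Big)-\Phi\Big(\frac{t-\gamma_i^\top x}\sigma\Big).$$
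It belongs to a set of at most $n|\mathcal G_{h/4}|$ functions that does not depend on $\nu$. Moreover, $F_{\widetilde P_\nu}=F_0+\mathbb EU$, where $F_0$ does not depend on $\nu$.

We have $|U|\le\min\{1,|R|/\sigma\}$ and $\int(1+t^2)|U|\,dt\le3|R|$. Therefore
$$\int(1+t^2)U^2\,dt\le3\ell(R).$$
For independent copies $U_1,\dots,U_q$, Cauchy–Schwarz with weight $1+t^2$ gives
$$\mathbb E\Big\|\frac1q\sum_jU_j-\mathbb EU\Big\|_{L^1(p_x\otimes dt)}\le C\sqrt{V/q}.$$
With $q=\lceil CVh^2/\rho^2\rceil$, some such average is within $\rho/(4h)$ of $\mathbb EU$.

For each average that approximates some $\nu$ in this way, retain one corresponding $\widetilde P_\nu$. Since $D_0^*$ is at most the $L^1$ distance between distribution functions, (7) shows that the retained set is a cover. Its size satisfies
$$L+\log|\mathcal C_h|\le CqL/h^2\le CL(V/\rho^2+1/h^2).$$

Using $V\le\alpha/h^2$, the first inequality in (3) holds if
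$$\rho^4\ge CL\alpha^2/n\quad\text{and}\quad\rho^2\ge CL\alpha/n.$$
Using $V\le\sqrt\alpha$ and $h^2\ge\rho/4$, the second holds if
$$\rho^3\ge CL^2\sqrt\alpha/n\quad\text{and}\quad\rho^2\ge CL^2/n.$$
The stated value of $\rho$ satisfies all four conditions, since $\alpha\ge1/n$. ∎

## G. Proof of Proposition 5

Let $h$ range over the powers of two in $[1/n,1]$. For a large constant $C_2$, set
$$p_h=\frac{C_2L}{N'\ell(h)^2},\qquad \vartheta=\frac{\ell(h)}h=\min\{1,h/\sigma\}.$$
For $g,g'\in\mathcal G_h$, define $A_{g,g'}=\{x:|(g-g')^\top x|>4h\}$ and
$$T_h(g,g')=\sum_{i=1}^{N'}\mathbf 1\{x_i\in A_{g,g'}\}\operatorname{sign}\big((g-g')^\top x_i\big)\operatorname{sign}\Big(y_i-\frac{(g+g')^\top x_i}2\Big).$$
Call $b\in\mathbb B$ a *winner* if $T_h(g_h(b),g')>0$ for every $h$ and every $g'$ with $p_x(A_{g_h(b),g'})\ge p_h$. Output a winner if one exists, and zero otherwise.

We first show that $\beta$ is a winner with high probability. Take $g=g_h(\beta)$ and $A=A_{g,g'}$ with $p_x(A)\ge p_h$. On $A$, outside a set of measure $\delta$, the prediction $\beta^\top x$ is at least $h$ from the midpoint, on the side of $g^\top x$. There the conditional mean of a summand is at least $2\Phi(h/\sigma)-1\ge\vartheta/2$.

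Each summand consequently has mean at least
$$\vartheta p_x(A)/2-2\delta\ge\vartheta p_x(A)/4,$$
and second moment at most $p_x(A)$. Bernstein's inequality gives
$$\mathbb P\big(T_h(g,g')\le0\big)\le2e^{-cN'\vartheta^2p_x(A)}\le2e^{-cC_2L/h^2}.$$
By Lemma 1 and a union bound, $\beta$ is a winner with probability at least $1-n^{-2}$.

Now suppose $\beta$ and $\gamma$ are both winners. Since $T_h$ is antisymmetric, we must have $p_x(A_{g_h(\beta),g_h(\gamma)})<p_h$. Hence $\Delta=(\beta-\gamma)^\top x$ satisfies
$$\mathbb P_x(|\Delta|>6h)\le p_h+2\delta\le2p_h.$$
Using $\ell(12h)\le144\ell(h)$, we conclude that
$$\mathbb E_x\ell(\Delta)^2\le(12/n)^2+\sum_h2p_h\,\ell(12h)^2\le CL^2/N'.\qquad∎$$

## H. Proof of Theorem 4

For $N=1$, use Theorem 3. Otherwise, each agent applies Proposition 5 to its first $\lfloor N/2\rfloor$ samples. With probability at least $1-1/n$, all agents attain accuracy $\alpha=CL^2/N$.

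Condition on the regressors and on these first samples. The remaining $M\lceil N/2\rceil\ge n/2$ samples are independent. Their average mixing distribution is
$$\mu_M=\frac1M\sum_j\delta_{\beta_j}.$$
Give each sample its agent's reference vector, and take $\mathcal M=\mathcal M(\gamma,\alpha)$. On the successful event, (2) holds and $\mu_M\in\mathcal M$. The failure event contributes at most $4/n$ to the squared error. Propositions 3 and 4(b) therefore give
$$\mathbb E\,\overline W^2(P_{\hat\mu},P_{\mu_M})\le CL^3\big(M^{-1/4}N^{-3/4}+M^{-1/3}N^{-1/2}\big).$$
The second term in parentheses is a weighted geometric mean:
$$M^{-1/3}N^{-1/2}=(M^{-1/4}N^{-3/4})^{2/3}(M^{-1/2})^{1/3}\le r_{\rm fed}^2.$$

It remains to compare $\mu_M$ with $\mu$. For fixed $x$, let $F_M$ and $F$ be the corresponding distribution functions of $\beta^\top x$. Convolution does not increase $W_2$, and $W_2^2\le2W_1$ on $[-1,1]$. Thus
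$$\mathbb E\,\overline W^2(P_{\mu_M},P_\mu)\le2\,\mathbb E_x\int_{-1}^1\mathbb E|F_M(t)-F(t)|\,dt\le\frac2{\sqrt M}.$$
The triangle inequality completes the proof. ∎

## I. Proof of Theorem 5

**Upper bound.** Apart from Lemma 1, the proofs of Propositions 3 and 4 use the norm constraints only through $|\beta^\top x|\le1$. The parameter set is the unit ball of the seminorm $\sup_{x\in\operatorname{supp}p_x}|\beta^\top x|$. By volume comparison, it has an $h$-net of size at most $(3/h)^d$.

Use this net in Appendix F with $\gamma_i=0$ and $\alpha=1$. Then $q\le C/\rho^2$, so
$$L+\log|\mathcal C_h|\le CdL/\rho^2.$$
Condition (3) holds for $\rho=CL(d/n)^{1/4}$ whenever this value is at most one. Proposition 3, or the trivial bound otherwise, gives $\mathbb E\,\overline W^2\le CL^2(d/n)^{1/4}$.

**Lower bound.** Take $\sigma=L^{-2}$ and $B=\lfloor d/2\rfloor$. Let $s=2^m$ be the smallest power of two with $s^2\ge3nL/(c_0B)$. Then $m\le2L$ and $m+B\le d$. In $\mathbb R^{m+B}$, use
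$$x_{b,z}=(z,e_b),\qquad \beta_a=\eta\big(2a,(\theta_{b,a})_{b\in[B]}\big),$$
with equal weights. All predictions lie in $[0,1]$, and this is a cube family of weight $1/s$.

A noiseless sample reveals $(b,z)$, the value $a^\top z$ and the bit $\theta_{b,a}$. The cell calculation of Appendix D, now with at most $m+1$ cells, gives
$$I(\theta;\mathcal S)\le n(m+1)/s\le c_0K.$$
Proposition 2 bounds the error below by $cL^{-1}s^{-1/4}\ge cL^{-9/8}(d/n)^{1/8}$. ∎
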